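# Sharp Approximation Rates for Geometric Vector Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric vector perceptron (GVP) can approximate continuous rotation- and reflection-invariant functions of $\nu$ vectors in $\mathbb R^3$, but the existing guarantee does not say how large it must be. We prove rates for every order of smoothness $r>0$, uniformly over bounded inputs, including degenerate ones. With $h$ vector channels and $m$ scalar channels, the error is $O((hm)^{-r/(3\nu-3)})$ for $\binom{\nu+1}{2}\le h\le\sqrt m$. No continuous choice of weights does better. With enough vector channels the error is $O(m^{-r})$, an exponent independent of $\nu$. For the logistic activation this is optimal up to a logarithm, however the weights are chosen. On unit-vector inputs, a fixed number of scalar channels is already universal.

## 1 Introduction

Networks that learn from molecular structure must turn geometric vectors into scalars that do not depend on the coordinate frame. The GVP of Jing et al. (2021a) does this by forming $h$ linear combinations of its inputs, taking their lengths, and passing the lengths to $m$ ordinary neurons.

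Its authors proved that this module, followed by a linear readout, approximates continuous invariant functions. Their theorem concerns the set $\Omega^\nu$ of bounded tuples of nonzero vectors whose first three members are independent. It should be read on compact subsets, since $1/\|v_1\|$ is continuous and unbounded on $\Omega^\nu$. The proof uses $4\nu-6$ lengths to identify the input and leaves all the approximation to an unspecified number of scalar neurons.

How many neurons are needed, and can the vector channels share the work? The obstacle is that lengths are a restricted family of features. Their span is not dense even among invariant functions that are homogeneous of degree one.

We show that the vector channels nevertheless count fully. Up to $h=\sqrt m$, multiplying $h$ by a given factor improves the error bound as much as multiplying $m$ by that factor. With unrestricted $h$, the scalar width is that of a one-dimensional problem. Neither result needs an independence assumption or a change to the module.

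## 2 Related Work

Earlier results are of three kinds: *qualitative*, *quantitative*, and *fixed-size*.

**Qualitative universality.** Jing et al. (2021b) extend the GVP theorem to vector outputs by adding a gate. Villar et al. (2021) build universal models from inner products. Dym and Gortler (2022) show that $6\nu+1$ generic lengths separate all orbits, which already removes the independence assumption. These results give no approximation rate.

**Quantitative rates.** Mhaskar (1996) obtains the rate $m^{-r/d}$ for smooth shallow networks on $\mathbb R^d$. We use his finite-difference technique, and our bound at fixed $h$ is an adaptation of his argument. For ordinary ReLU networks, rates governed by the number of connections between hidden layers appear in Shen et al. (2020).

The closest invariant results are those of Siegel et al. (2026). They obtain rates governed by the dimension of the orbit space for deep ReLU, frame-averaged and bi-Lipschitz models, with $r\le1$. Unbounded depth gives them a better exponent in the parameter count than a single GVP has here. They leave open both higher smoothness and vector-feature architectures such as Vector Neurons. We know of no earlier bound in which additional vector channels reduce the scalar width.

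**Fixed-size networks.** Kolmogorov's superposition theorem leads to universal networks of fixed size with specially chosen activations (Maiorov and Pinkus, 1999; Yarotsky, 2021). We fix only the scalar width, and allow the logistic function. From this literature we borrow shifted grids, and partitions of unity that mask the gaps between cells.

## 3 Methods

### 3.1 Geometric Vector Perceptrons

Let $V=[v_1,\dots,v_\nu]^T\in\mathbb R^{\nu\times3}$, with Frobenius norm $|V|$, and write $v(a)=\sum_i a_iv_i$. We call each function $\|v(a)\|$, $a\in\mathbb R^\nu$, a *length*, and denote the span of all lengths by $\mathcal N$. Invariance always refers to $O(3)$. Put
$$t(V)=\sum_i\|v_i\|,\qquad B=\{t\le1\},\qquad \Sigma=\{t=1\}.$$
Any bounded set of inputs can be scaled into $B$.

Let $\mathcal G(h,m)$ consist of the functions
$$f(V)=\mathbf w^T\sigma\big(\mathbf W_m\|\mathbf W_hV\|+\mathbf b\big),\qquad \mathbf W_h\in\mathbb R^{h\times\nu},\quad \mathbf W_m\in\mathbb R^{m\times h},$$
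where the norm is taken row by row. These are the forms $\mathbf w^TG_s(V)$ of Jing et al. (2021a). Let $\mathcal G(\infty,m)$ be their union over $h$.

We assume that $\sigma$ is smooth and not a polynomial, and that each of its derivatives of positive order is bounded. Examples are the logistic function, tanh, arctan, softplus and SiLU.

For $r=j+\alpha$ with $j\in\mathbb N$ and $0<\alpha\le1$, let $\mathcal F^r$ be the set of invariant functions in the unit ball of the Hölder space $C^{j,\alpha}(\mathbb R^{\nu\times3})$. Define
$$E_r(h,m)=\sup_{F\in\mathcal F^r}\ \inf_{f\in\mathcal G(h,m)}\ \sup_B|F-f|.$$

**Theorem.** *Let $\nu\ge2$, $r>0$ and $D=3\nu-3$. The following hold for all $m\ge1$, with constants $c,C>0$ depending only on $\nu$ and $r$.*

**(a)** *If $h\ge\binom{\nu+1}2$, then*
$$E_r(h,m)\le C\big(m\min\{h,\sqrt m\}\big)^{-r/D}.$$
*This bound is attained with $\mathbf W_h$ independent of $F$ and with the other weights continuous and affine in $F$.*

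**(b)** *There is a finite $h$ for which $E_r(h,m)\le Cm^{-r}$.*

**(c)** *For some $m_0$ depending only on $\nu$, the class $\mathcal G(\infty,m_0)$ is dense in the continuous invariant functions on $\Sigma$. The same holds on the set $(S^2)^\nu$ of unit-vector inputs.*

**(d)** *Any rule that selects the weights continuously from $F\in\mathcal F^r$, in the Hölder norm, has worst-case error at least*
$$c\max\{(hm)^{-r/D},\,m^{-r}\}.$$
*With no restriction on the weights and for every $h$, we have $E_r(h,m)\ge c\,(m\log(m+1))^{-r}$ for logistic $\sigma$, and $E_r(h,m)\ge cm^{-r}$ for $\sigma=\arctan$.*

The proof occupies Appendices A–D. Appendix E gives two extensions. The rates in (a) and (b) also hold for equivariant vector outputs of the gated GVP. On compact subsets of $\Omega^\nu$, the rate in (a) needs only $h\ge3\nu-3$.

### 3.2 Representations of Invariant Polynomials

Part (a) divides the $D$ degrees of freedom between the two kinds of channels. Derivatives of $\|v_1+\sum_{i\ge2}s_iv_i\|$ at $s=0$ supply polynomials in the $\nu-1$ components parallel to $v_1$. The scalar neurons supply coefficients depending on the remaining $2\nu-2$ variables. At polynomial degree $n$, this costs $h\asymp n^{\nu-1}$ and $m\asymp n^{2\nu-2}$, which explains the range $h\le\sqrt m$. Hermite interpolation gives the intermediate widths.

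### 3.3 Networks with Few Scalar Channels

Parts (b) and (c) would be easy if $\mathcal N$ were dense in the invariant functions on $\Sigma$, but it is not. Take inputs with two independent rows and all other rows zero, in the coordinates $g_{ij}=\langle v_i,v_j\rangle$. Every length solves
$$4\,\partial_{g_{11}}\partial_{g_{22}}\ell=\partial_{g_{12}}^2\ell.$$
Uniform limits satisfy this equation as distributions, whereas $|V|=\sqrt{g_{11}+g_{22}}$ does not.

Instead we prove a Runge-type statement: elements of $\mathcal N$ can be prescribed independently on the cells of a fine grid, at the price of losing control near the walls. We then cancel the errors at the walls with an oscillating partition of unity, whose scalar width does not depend on its frequency. The oscillations come from multiplying a growing wave by a decaying one, an idea due to Calderón (1980) in inverse problems.

## 4 Comparison of Bounds

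The table lists widths sufficient for error $\epsilon$ on $\mathcal F^r$, up to constants.

| Result | Inputs | Vector width $h$ | Scalar width $m$ |
|---|---|---|---|
| Jing et al. (2021a) | compact in $\Omega^\nu$ | $4\nu-6$ | no bound |
| The same with Mhaskar (1996) | compact in $\Omega^\nu$ | $4\nu-6$ | $\epsilon^{-(4\nu-6)/r}$ |
| Dym and Gortler (2022) | $B$ | $6\nu+1$ | no bound |
| Theorem (a), fixed $h$ | $B$ | $\binom{\nu+1}2$ | $\epsilon^{-(3\nu-3)/r}$ |
| Theorem (a), $h=\sqrt m$ | $B$ | $\epsilon^{-(\nu-1)/r}$ | $\epsilon^{-(2\nu-2)/r}$ |
| Theorem (b) | $B$ | finite | $\epsilon^{-1/r}$ |
| Theorem (c) | unit vectors | finite | $1$ |

## 5 Conclusion

The vector channels of a GVP can carry much of the approximation. We have determined the optimal rate under continuous weight selection for $\binom{\nu+1}2\le h\le\sqrt m$. For logistic and arctan activations, we have also determined the optimal exponent of the scalar width when $h$ is unrestricted.

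The exact trade-off for finite $h$ much larger than $\sqrt m$ remains open. Our proofs do not bound the magnitude of the weights or the value of $h$ in (b) and (c). They do not cover ReLU, and the constants grow rapidly with $\nu$.

## A Polynomials and Finite Differences

Limits and closures are uniform on $B$ unless stated otherwise. We use three classical facts.

- A smooth nonpolynomial $\sigma$ has a point $\theta$ with $\sigma^{(j)}(\theta)\ne0$ for all $j\ge0$ (Corominas and Sunyer Balaguer; see Pinkus, 1999). Fix such a $\theta$.
- Invariant polynomials are polynomials in the inner products $\langle v_i,v_j\rangle$. Equivariant polynomial maps to $\mathbb R^3$ have the form $\sum_i p_iv_i$ with invariant polynomials $p_i$ (Weyl, 1939).
- By Jackson's theorem, there is a linear operator into polynomials of degree at most $n$ that approximates the Hölder unit ball on a cube within $Cn^{-r}$.

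Let $\mathcal P_n$ denote the invariant polynomials of degree at most $n$.

**Lemma 1.** *Fix an integer $k\ge1$. For $F\in\mathcal F^r$, let $T$ be its Taylor polynomial at $0$ of degree $\lceil r\rceil-1$. For every $n\ge1$ there is $p\in\mathcal P_n$, linear in $F$, with*
$$\sup_B\big|F-T-|V|^{2k}p\big|\le C_kn^{-r}.$$

*Proof.* Let $j$ be odd. Average the Jackson polynomial of degree $j$ over $O(3)$ and subtract the invariant polynomial $T$. The result $g$ satisfies
$$|F-T-g|\le Cj^{-r},\qquad |g|\le C(j^{-r}+|V|^r)\qquad(|V|\le1).$$
The function
$$K(V)=\left(\frac{\sin(j\arcsin|V|)}{j|V|}\right)^{2\lceil r\rceil}$$
is a polynomial in $|V|^2$, with $K(0)=1$ and $0\le K\le\min\{1,(j|V|)^{-r}\}$. Hence $(1-K)^kg$ is divisible by $|V|^{2k}$ and has degree $O(kj)$. It differs from $g$ by at most $kK|g|\le C_kj^{-r}$. Take $j$ to be about a small constant multiple of $n$. For bounded $n$, take $p=0$. ∎

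Call $A\subset\mathbb N^q$ a *lower set* if $\alpha'\le\alpha\in A$ implies $\alpha'\in A$.

**Lemma 2.** *Let $\ell,z_1,\dots,z_q\in\mathcal N$, let $j\ge0$, and let $A$ be a finite lower set. For $\alpha\in A$, the function $z^\alpha\sigma^{(j+|\alpha|)}(\theta+\ell)$ is the limit as $\delta\to0$ of linear combinations of the $|A|$ functions*
$$\sigma^{(j)}(\theta+\ell+\delta\,\alpha'\cdot z),\qquad\alpha'\in A.$$

*Proof.* Take the forward difference quotient of order $\alpha$ and step $\delta$ of $\lambda\mapsto\sigma^{(j)}(\theta+\ell+\lambda\cdot z)$ at $0$. It converges uniformly because $\ell$ and $z$ are bounded on $B$. ∎

## B Approximation with Two Widths

We prove (a) by reproducing the polynomials of Lemma 1 inside linear spaces that are tangent to the network class.

### B.1 Reachable Sets

A *basic space of size $(h,m)$* is a space $\sum_{i=1}^m\sigma'(\theta+\ell_i)L$, where $L$ is spanned by $h$ lengths and $\ell_i\in L$. A subset of $C(B)$ is *$(h,m)$-reachable* if, for each finite subset and each $\eta>0$, one basic space of this size approximates all its members within $\eta$.

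Taking spans preserves reachability, and taking unions adds the sizes. If $S_\delta$ is $(h,m)$-reachable for every small $\delta$, then so is the set of limits $\lim_{\delta\to0} f_\delta$ with $f_\delta\in S_\delta$.

Suppose that $L$ is spanned by $h$ lengths and contains $z_1,\dots,z_q$ and $\ell_1,\dots,\ell_I$. Lemma 2 shows that
$$\big\{z^\alpha\ell\,\sigma^{(|\alpha|+1)}(\theta+\ell_i):\ \alpha\in A,\ \ell\in L,\ i\le I\big\}\ \text{ is }(h,I|A|)\text{-reachable}.\tag{1}$$

We obtain small lower sets from *standard monomials*. Suppose the ideal of polynomial relations among some functions is homogeneous. The exponents of the monomials outside its initial ideal form a lower set. In each degree, these monomials are a basis for the forms of that degree in the given functions.

For $v_1\ne0$ and $2\le i,j\le\nu$, put
$$\rho=\|v_1\|,\qquad x_i=\langle v_1,v_i\rangle/\rho,\qquad Y_{ij}=\langle v_i,v_j\rangle-x_ix_j.$$
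These functions are bounded on $B$. Expressions carrying a factor $\rho^2$ are extended by zero to $v_1=0$. By Weyl's theorem, each element of $\mathcal P_n$ is a combination of monomials
$$\rho^ax^\gamma Y^\mu,\qquad a+|\gamma|+2|\mu|\le n.\tag{2}$$

The matrix $Y$ is a Gram matrix of vectors in the plane $v_1^\perp$. Thus $Y_{ij}=\operatorname{Re}\zeta_i\bar\zeta_j$ for some $\zeta\in\mathbb C^{\nu-1}$, and the forms of degree $j$ in $Y$ span a space of dimension at most $\binom{j+\nu-2}{\nu-2}^2$. Hence there are $O(n^{2\nu-3})$ standard monomials in $Y$ of degree at most $n$. By (2), $\dim\mathcal P_n=O(n^D)$.

**Lemma 3.** *The elements of $\mathcal P_n$ that vanish at $0$ are $\big(\binom{\nu+1}2,Cn^D\big)$-reachable.*

*Proof.* Let $z$ list the lengths $\|v_i\|$ and $\|v_i+v_j\|$ for $i<j$. Their squares span the inner products. Let $A$ consist of those $\alpha$ with $|\alpha|\le n$ for which $\lfloor\alpha/2\rfloor$ is a standard exponent for these squares. This is a lower set of size $O(\dim\mathcal P_n)$. Every nonconstant standard monomial in the squares that lies in $\mathcal P_n$ equals $z^\alpha z_i$ for some $\alpha\in A$ and some $i$. Apply (1) with $I=1$ and $\ell_1=0$. ∎

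### B.2 Polynomials from Derivatives of a Length

For $s=(s_2,\dots,s_\nu)$, define
$$\phi(s)=\Big\|v_1+\sum_{i\ge2}s_iv_i\Big\|,\qquad \Phi(s)=\sqrt{(1+x\cdot s)^2+s^TYs},\qquad Z_\beta=\partial^\beta\Phi(0).$$
Since $\phi(s)=\rho\,\Phi(s/\rho)$, we have $Z_\beta=\rho^{|\beta|-1}\partial^\beta\phi(0)$. The function $Z_\beta$ is a polynomial in $x$ and $Y$, homogeneous of degree $|\beta|$ in $V$. In particular, $Z_{e_i}=x_i$ and $Z_{e_i+e_j}=Y_{ij}$. Below, "degree" means the degree of homogeneity in $V$.

Let $d_\beta\in\mathcal N$ be the forward difference quotient of $\phi$ at $0$ of order $\beta\ne0$ and step $\varepsilon$.

**Lemma 4.** *The functions $\rho^{|\beta|-1}d_\beta$ are bounded on $B$ uniformly in $\varepsilon$. As $\varepsilon\to0$, they converge to $Z_\beta$ uniformly on $B\cap\{\rho\ge\rho_0\}$, for every $\rho_0>0$.*

*Proof.* The function $\phi$ is 1-Lipschitz in each $s_i$, so $|d_\beta|\le C_\beta\varepsilon^{1-|\beta|}$. This gives the bound where $\rho\le2|\beta|\varepsilon$.

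Elsewhere $\phi\ge\rho/2$ on the box $0\le s\le\varepsilon\beta$, so $|\partial^\beta\phi|\le C_\beta\rho^{1-|\beta|}$ on that box. Since $d_\beta$ is an average of $\partial^\beta\phi$ over the box, both claims follow. ∎

**Lemma 5.** *Each $Y_{ij}x^\gamma$ is a linear combination of functions $x^\kappa Y^\mu Z_\beta$ of degree $|\gamma|+2$, with $|\kappa|\le2$ and $|\beta|\ge2$.*

*Proof.* Write $X=x\cdot s$ and $Q=s^TYs$. Then
$$\Phi=1+X+\sum_{l\ge1}\binom{1/2}{l}Q^l(1+X)^{1-2l}.$$
For $k\ge2$, its part of order $k$ in $s$ is therefore
$$\Phi_k=\tfrac12(-1)^kQX^{k-2}+\sum_{2\le l\le k/2}c_{kl}\,Q^lX^{k-2l}$$
for some constants $c_{kl}$. By induction on $k$, the form $QX^{k-2}$ is a combination of the forms $Q^l\Phi_{k-2l}$ with $k-2l\ge2$. Comparing coefficients, each derivative of $Qe^X$ of order $k$ at $s=0$ is a combination of functions $Y^\mu Z_\beta$ of degree $k$ with $|\beta|\ge2$. Now apply $\partial^\gamma$ at $s=0$ to the identity
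$$(\partial_i-x_i)(\partial_j-x_j)(Qe^X)=2Y_{ij}e^X.\qquad∎$$

**Proposition 6.** *For integers $1\le H\le n$, the space $\rho^2\mathcal P_n$ is $(CH^{\nu-1},\,Cn^D/H^{\nu-1})$-reachable.*

*Proof.* Let $J=\lfloor n/H\rfloor$. Fix $\tau>0$, and let $\lambda$ range over the grid $\tau\{0,\dots,J\}^{\nu-1}$.

*Step 1: a reachable family.* Consider all $g=\rho^ax^\kappa Y^\mu Z_\beta$ with $|\kappa|\le2$, $1\le|\beta|\le\nu H$ and $\deg g\le(\nu+1)n$. We claim that the functions
$$\rho^2g\;\sigma^{(\deg g+2)}(\theta+\lambda\cdot x)\tag{3}$$
form a reachable set of the stated size. By linearity, we may assume that $\mu$ is standard.

Let $L$ be spanned by the $O(H^{\nu-1})$ lengths $\phi(\varepsilon\beta)$ with $|\beta|\le\nu H$. Let $z$ list $\rho$, the $d_{e_i}$ and the $d_{e_i+e_j}$. The functions
$$\rho^{a+|\mu|+|\beta|+1}\prod_id_{e_i}^{\kappa_i}\prod_{i\le j}d_{e_i+e_j}^{\mu_{ij}}\;\cdot d_\beta\cdot\sigma^{(\deg g+2)}\Big(\theta+\sum_i\lambda_id_{e_i}\Big)\tag{4}$$
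have the form (1), with $\ell=d_\beta$ and $|\alpha|=\deg g+1$. Their exponents lie in a lower set of size $O(n)\cdot O(1)\cdot O(n^{2\nu-3})$. There are $O((n/H)^{\nu-1})$ values of $\lambda$, so the size is as stated.

Pair one factor $\rho$ with each $d_{e_i+e_j}$, and pair $\rho^{|\beta|-1}$ with $d_\beta$. A factor $\rho^2$ remains. By Lemma 4, the function (4) is $O(\rho^2)$ uniformly in $\varepsilon$, and it converges to (3) uniformly on $\{\rho\ge\rho_0\}$. It therefore converges uniformly on $B$, which proves the claim.

*Step 2: monomials containing $Y$.* Let $\mu\ne0$ and $a+2|\mu|\le n$, and put $l=a+2|\mu|+2$. For $\gamma\in\{0,\dots,H-1\}^{\nu-1}$ we have $|\gamma|+2\le\nu H$. By Lemma 5, the span of (3) contains
$$\rho^{a+2}Y^\mu x^\gamma\sigma^{(l+|\gamma|)}(\theta+\lambda\cdot x)=\rho^{a+2}Y^\mu\,\partial_\lambda^\gamma\,\sigma^{(l)}(\theta+\lambda\cdot x).$$

In each coordinate of $\lambda$, list the nodes $0,\tau,\dots,J\tau$, repeating each $H$ times. The list has $(J+1)H>n$ entries. For $j\le n$, take $j!$ times the divided difference on the first $j+1$ entries. It is a combination of derivatives of order less than $H$ at the nodes. By the Hermite–Genocchi formula, it is also an average of the $j$th derivative over $[0,J\tau]$.

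Apply this in every coordinate and let $\tau\to0$. The limits are
$$\rho^{a+2}Y^\mu x^{\gamma}\sigma^{(l+|\gamma|)}(\theta),\qquad\gamma\in\{0,\dots,n\}^{\nu-1}.$$
The constants $\sigma^{(l+|\gamma|)}(\theta)$ are nonzero. Thus $\rho^2$ times the monomials (2) with $\mu\neq0$ form a reachable set of the stated size.

*Step 3: the remaining monomials.* The function $\rho^{a+2}x^\gamma$ is the limit of $\rho^{a+2}\prod_id_{e_i}^{\gamma_i}$. By (1), the set of these functions with $a+|\gamma|\le n$ is $(\nu,Cn^\nu)$-reachable. Finally, $n^\nu\le n^{2\nu-2}\le n^D/H^{\nu-1}$. ∎

### B.3 Proof of (a)

Apply Lemma 1 with $k=1$. The polynomials $T-F(0)+|V|^2p$ depend linearly on $F$ and form a bounded subset of a finite-dimensional space.

Apply Proposition 6 with each $v_i$ in the role of $v_1$, and apply Lemma 3 to $T-F(0)$. This shows that the space is $(CH^{\nu-1},Cn^D/H^{\nu-1})$-reachable. Approximating a basis from one basic space gives
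$$\sup_B\Big|F-F(0)-\sum_i\sigma'(\theta+\ell_i)\ell_i^F\Big|\le Cn^{-r}.$$
Here $L$ and the $\ell_i$ are fixed, while $\ell_i^F\in L$ is bounded and linear in $F$.

Replace each summand by $\delta^{-1}[\sigma(\theta+\ell_i+\delta\ell_i^F)-\sigma(\theta+\ell_i)]$, using one small $\delta$ for all $F$. Represent $F(0)$ as a multiple of $\sigma(\theta)$. We obtain a GVP with widths $(CH^{\nu-1},Cn^D/H^{\nu-1})$, error $Cn^{-r}$, and the required dependence on $F$.

Put $h'=\min\{h,\sqrt m\}$ and choose
$$H=\lfloor c\,h'^{\,1/(\nu-1)}\rfloor,\qquad n=\lfloor c\,(h'm)^{1/D}\rfloor.$$
Since $h'^3\le h'm$, we have $H\le n$. If $H\ge1$, the widths are at most $Cc^{\nu-1}h$ and $Cc^{2\nu-2}m$. They are within budget for small $c$.

If $H=0$, then $h'$ is bounded. In that case use Lemma 3 alone, with $n=\lfloor cm^{1/D}\rfloor$. If this $n$ is also zero, take $f=0$. ∎

## C Approximation with Few Scalar Channels

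We show that a homogeneous target of sufficiently high degree needs only a bounded number of scalar neurons. Parts (b) and (c) then follow.

### C.1 Disc Coordinates

For $a,b\in\mathbb R^\nu$, put
$$P=\tfrac12\big(\|v(a)\|^2+\|v(b)\|^2\big),\qquad Q=\tfrac12\big(\|v(a)\|^2-\|v(b)\|^2\big)+i\langle v(a),v(b)\rangle,$$
and let $S=\|v(a)\times v(b)\|=\sqrt{P^2-|Q|^2}$. Define $R=\sqrt{(P+S)/2}$ and $z=-Q/(2R^2)$, with $z=0$ when $R=0$. Then $|z|\le1$, $R^2(1+|z|^2)=P$ and $R^2(1-|z|^2)=S$. Squaring both sides verifies that
$$\|v(a\cos\vartheta+b\sin\vartheta)\|=R\,|e^{2i\vartheta}-z|.\tag{5}$$

Let $q=\binom{\nu+1}2$. A *chart* is a tuple $(a,b_1,\dots,b_q)$ such that the matrices $b_jb_j^T$ form a basis of the symmetric matrices. Write $R_j,S_j,z_j$ for the quantities attached to $(a,b_j)$. The *domain* of the chart is
$$U=\{V\in\Sigma:\ S_j>0\text{ for all }j\}.$$
On $U$, the $z_j$ are continuous and satisfy $|z_j|<1$.

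Let $\xi\in\mathbb R^{2q}$ list the real and imaginary parts of the $z_j$. By (5),
$$\|v(b_j)\|/\|v(a)\|=|1+z_j|/|1-z_j|.$$
Hence $\xi$ determines $VV^T$ up to scale, and so it determines the orbit of $V\in U$.

Every $V\in\Sigma$ of rank at least two lies in some domain, because each requirement on the chart is a nonempty Zariski-open condition. The complement of a domain is cut out by the polynomial $\prod_jS_j^2$. By Hilbert's basis theorem, finitely many domains cover all such $V$. We fix such a family, which depends only on $\nu$.

### C.2 Prescribing Values on Cells

**Lemma 7.** *Let $K\subset U$ be compact. Take finitely many hyperplanes $\{\xi_i=c\}$ that miss $\xi(K)$. Let $g:K\to\mathbb R$ depend only on the cell of this arrangement containing $\xi(V)$. Then $g\|v(a)\|$ is a uniform limit on $K$ of elements of $\mathcal N$.*

*Proof.* Let $X$ be the closed complex span of the lengths in $C(K,\mathbb C)$. For $w\in\mathbb C^\nu$, put $Q_w(V)=w^TVV^Tw$.

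Near $w=a$, the principal root $\sqrt{Q_w}$ is a holomorphic function of $w$ with values in $C(K,\mathbb C)$. It continues analytically along any path on which $Q_w$ has no zero in $K$. Continuation around a loop multiplies it by $\varsigma(V)=(-1)^{N(V)}$, where $N(V)$ is the winding number of $Q_w(V)$ about $0$.

Let $\mathcal A$ be the linear space of those $g\in C(K,\mathbb C)$ for which $g\sqrt{Q_w}\in X$ for all complex $w$ near $a$. Apply the identity theorem in the quotient space $C(K,\mathbb C)/X$. It gives $1\in\mathcal A$, because $\sqrt{Q_w}$ is a length for real $w$ near $a$. It also gives $\varsigma\mathcal A\subset\mathcal A$ for every loop as above.

Take $w(\omega)=\frac{1+\omega}2\,a+i\,\frac{1-\omega}2\,b_j$. Then $w(e^{2i\vartheta})=e^{i\vartheta}(a\cos\vartheta+b_j\sin\vartheta)$, so (5) gives
$$Q_{w(\omega)}=R_j^2(\omega-z_j)(1-\bar z_j\omega).$$
This holds on the unit circle, and hence for all $\omega$. The last factor has positive real part for $|\omega|\le1$.

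Consider one of the hyperplanes, say $\operatorname{Re}z_j=c$. We may assume $|c|<1$. Let $\omega$ travel around the boundary of the cap $\{|\omega|\le1,\ \operatorname{Re}\omega\ge c\}$, joined to $1$ along the unit circle if necessary. This loop avoids $z_j(K)$, and $\varsigma=-1$ exactly where $\operatorname{Re}z_j>c$. Imaginary parts are handled in the same way.

The indicator of each cell is a product of factors $(1\pm\varsigma)/2$, so $g\in\mathcal A$. Set $w=a$ and take real parts. ∎

### C.3 A Partition of Unity

Using principal powers and integrating over $\omega=e^{i\vartheta}$, $-\pi<\vartheta<\pi$, define
$$f_N(z)=\frac{iN^{3/2}}{\sqrt\pi}\int e^{N\omega}(1-\omega^4)^2\,\omega^{1/2}\,|\omega-z|\,d\omega,\qquad M(z)=(1-z^4)^2\sqrt{1-|z|^2}.$$

**Lemma 8.** *As $N\to\infty$, $e^{-Nz}f_N(z)\to M(z)$ uniformly on $|z|\le1$.*

*Proof.* By continuity, it suffices to prove uniform convergence on $|z|<1$. On the unit circle,
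$$|\omega-z|=(1-z/\omega)^{1/2}(1-\bar z\omega)^{1/2}.$$
The product $\omega^{1/2}(1-z/\omega)^{1/2}$ extends to a branch of $\sqrt{\omega-z}$ on the disc slit along $[-1,z]$. At the point $z-s(1+z)$ of the slit, its two boundary values are $\pm is^{1/2}(1+z)^{1/2}$. The plus sign belongs to the side adjoining $\vartheta=\pi$.

Put $\Gamma_z(\omega)=(1-\omega^4)^2(1-\bar z\omega)^{1/2}$. Collapsing the contour onto the slit and rescaling $s$ gives
$$e^{-Nz}f_N(z)=\frac2{\sqrt\pi}(1+z)^{3/2}\int_0^Ne^{-s(1+z)}s^{1/2}\,\Gamma_z\Big(z-\frac{s(1+z)}N\Big)\,ds.\tag{6}$$

On the disc, $\operatorname{Re}(1+z)\ge|1+z|^2/2$. The function $\Gamma_z(\omega)$ is uniformly continuous on $|z|,|\omega|\le1$, and
$$\int_0^\infty e^{-s(1+z)}s^{1/2}\,ds=\tfrac{\sqrt\pi}2(1+z)^{-3/2}.$$
Thus (6) converges to $\Gamma_z(z)=M(z)$ uniformly on $|1+z|\ge\delta$, for every $\delta>0$.

On the slit, $|\Gamma_z|\le C|1+z|^2$. So (6) has modulus at most $C|1+z|^{3/2+2-3}=C|1+z|^{1/2}$ for all $N$. Since $M(z)\to0$ as $z\to-1$, the convergence is uniform on the whole disc. ∎

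From now on, let $k=8q$. Given a chart, put
$$\Psi=\prod_j|R_jM(z_j)|^8=\prod_jS_j^4\,|1-z_j^4|^{16}.$$
This function is continuous on $\Sigma$ and positive exactly on $U$.

For $p\in\{0,1\}^{2q}$, let $\chi_p$ be the product over $i\le 2q$ of $\cos^2(2N\xi_i)$ if $p_i=0$ and $\sin^2(2N\xi_i)$ if $p_i=1$. Then $\sum_p\chi_p=1$. In the coordinates $\xi$, each $\chi_p$ vanishes on the walls of a cubical grid of side $\pi/(2N)$.

**Lemma 9.** *For each $N$ and $p$ there is a function $\psi_p$, given by a homogeneous polynomial of degree $k$ in $k$ elements of $\mathcal N$, such that $\sup_\Sigma|\psi_p-\Psi\chi_p|\to0$ as $N\to\infty$.*

*Proof.* For $c^4=1$, formula (5) expresses $R_jf_N(cz_j)$ as an integral of lengths. Its real and imaginary parts therefore lie in the closure of $\mathcal N$. This gives $8q=k$ real functions.

Since $M(cz)=M(z)$, Lemma 8 gives, uniformly on $\Sigma$,
$$R_jf_N(cz_j)\,\overline{R_jf_N(-cz_j)}=|R_jM(z_j)|^2e^{2iN\operatorname{Im}(cz_j)}+o(1).$$
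As $j$ varies and $c\in\{1,i\}$, the quantity $\operatorname{Im}(cz_j)$ runs through the coordinates of $\xi$. Take the real or imaginary part of each of these $2q$ products according to $p$, square it, and multiply the results. This gives $\Psi\chi_p+o(1)$. For each $N$, replace the $k$ real functions by sufficiently close elements of $\mathcal N$. ∎

### C.4 Homogeneous Targets

**Proposition 10.** *There is $m_1=m_1(\nu)$ with the following property. If $u$ is continuous, invariant and positively homogeneous of degree one, and $\lambda\in\mathbb R$, then*
$$t^ku\,\sigma^{(k+1)}(\theta+\lambda t)\in\overline{\mathcal G(\infty,m_1)}.$$

*Proof.* Note that $t\in\mathcal N$. If $u\in\mathcal N$, the claim follows from Lemma 2 with $2(k+1)$ neurons.

*Reduction to one chart.* Inputs of rank one have the form $V=\zeta e^T$ with $\|e\|=1$. On them, $u$ is an even function of $\zeta$, and the lengths are the functions $|a\cdot\zeta|$. These span a dense subspace of the even continuous functions on $S^{\nu-1}$, because the cosine transform is injective on even measures (Schneider, 2014, §3.5).

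Given $\eta>0$, we can therefore find $\ell\in\mathcal N$ with $|u-\ell|<\eta$ on the rank-one part of $\Sigma$. On $\Sigma$, the function
$$\operatorname{sign}(u-\ell)\,(|u-\ell|-\eta)_+$$
is within $\eta$ of $u-\ell$ and vanishes near the rank-one part. Split it by an invariant partition of unity subordinate to our fixed charts, and extend the pieces homogeneously. It remains to treat a function $u$ whose restriction to $\Sigma$ has compact support in one domain $U$.

*Choice of parameters.* Let $y=u/\Psi$ on $U$ and $y=0$ elsewhere on $\Sigma$. This function is continuous and invariant. Fix $0<\eta<1$. We choose $\delta$, then $N$, then the functions $\ell_p$.

First choose $\delta>0$ so that
$$\Theta(\tau,s)=\delta^{-1}\big[\sigma^{(k)}(\theta+\lambda\tau+\delta\tau s)-\sigma^{(k)}(\theta+\lambda\tau)\big]$$
is within $\eta$ of $\tau s\,\sigma^{(k+1)}(\theta+\lambda\tau)$ for $0\le\tau\le1$ and $|s|\le\sup|y|+1$. Because $\sigma^{(k)}$ is bounded, $\Theta$ is bounded for *all* real $s$. Let $\Lambda\ge1$ bound both $|\Theta|$ and $\sup|y|\cdot\sup|\sigma^{(k+1)}|$.

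The set $K=\{V\in\Sigma:\Psi\ge\eta/\Lambda\}$ is compact in $U$. Since $\xi$ separates orbits, $y/\|v(a)\|$ is a uniformly continuous function of $\xi$ on $K$. Choose $N$ so large that both of the following hold:

- On the part of $K$ lying over any cube of side $\pi/(2N)$, this function varies by at most $\eta/(2\sup_\Sigma\|v(a)\|)$.
- For every $p$, we have $|\psi_p-\Psi\chi_p|\le\eta/\Lambda$ on $\Sigma$.

The compact set $K_p=\{V\in K:\Psi\chi_p\ge\eta/\Lambda\}$ avoids the walls of the grid of $\chi_p$. Lemma 7 therefore gives $\ell_p\in\mathcal N$ with $|\ell_p-y|\le\eta$ on $K_p$.

*The network.* Define
$$f=\sum_p\psi_p\,\delta^{-1}\big[\sigma^{(k)}(\theta+\lambda t+\delta\ell_p)-\sigma^{(k)}(\theta+\lambda t)\big].$$
Apply Lemma 2 with $j=0$ and $A=\{\alpha\in\mathbb N^k:|\alpha|\le k\}$. It shows that $f$ lies in the closure of $\mathcal G\big(\infty,\,2\cdot4^q\binom{2k}k\big)$. This scalar width does not depend on $\eta$ or $N$.

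*The error.* Evaluate at $\tau V$, with $V\in\Sigma$ and $0\le\tau\le1$. By homogeneity, $f$ minus the target equals
$$\tau^k\sum_p\Big[\psi_p\,\Theta(\tau,\ell_p)-\Psi\chi_p\,\tau y\,\sigma^{(k+1)}(\theta+\lambda\tau)\Big],$$
where the functions inside the sum are evaluated at $V$.

Replacing $\psi_p$ by $\Psi\chi_p$ changes each summand by at most $\eta$. After this replacement, the summand has modulus at most $2\eta$ off $K_p$, since $\Psi\chi_p<\eta/\Lambda$ there. On $K_p$, it has modulus at most $\eta\,(1+\sup|\sigma^{(k+1)}|)\sup\Psi$. The total error is thus $O(\eta)$, with a constant independent of $\eta$. ∎

**Corollary 11.** *For $k<j\le k+n$, let $H_j$ be continuous, invariant and positively homogeneous of degree $j$. Then $\sum_jH_j\in\overline{\mathcal G(\infty,nm_1)}$.*

*Proof.* Write $H_j=t^ku_j\cdot t^{j-k-1}$, with $u_j$ homogeneous of degree one. By Lemma 2, each of $1,t,\dots,t^{n-1}$ is a limit of combinations of $\sigma^{(k+1)}(\theta+i\delta t)$, $0\le i<n$. Collecting the terms with the same $i$ gives $n$ functions of the kind treated in Proposition 10. ∎

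*Proof of (b).* Apply Lemma 1 with the present $k$. The homogeneous parts of $|V|^{2k}p$ have degrees between $2k$ and $2k+n$. By Corollary 11, this polynomial needs $O(n)$ scalar neurons. The polynomial $T$ needs $O(1)$, by Lemma 3 and the replacement made in §B.3.

Take $n=\lfloor cm\rfloor$, or $f=0$ for bounded $m$. Each $F\in\mathcal F^r$ is then within $Cm^{-r}$ of $\mathcal G(\infty,m)$. By Arzelà–Ascoli, $\mathcal F^r$ has a finite $m^{-r}$-net in $C(B)$. Hence one finite $h$ serves the whole class. ∎

*Proof of (c).* For $F$ on $\Sigma$, apply Corollary 11 with $n=1$ to $t^{k+1}F(V/t)$. Scaling by $1/\nu$ maps $(S^2)^\nu$ onto a closed invariant subset of $\Sigma$. A continuous invariant function on that subset extends to one on $\Sigma$, by Tietze's theorem and averaging over $O(3)$. ∎

## D Lower Bounds

We prove (d). The Borsuk–Ulam argument follows DeVore et al. (1989), and the logistic count follows Maiorov and Meir (2000).

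**Continuous selection.** A network has $P\le(\nu+3)hm$ weights. The map $\pi(V)=(\langle v_i,v_j\rangle)_{j\le\min(i,3)}$ takes values in $\mathbb R^D$. It is a submersion wherever the first $\min(\nu,3)$ rows are independent, so $\pi(B)$ contains a cube.

Divide this cube into $N^D>P$ subcubes, with $N=\lfloor P^{1/D}\rfloor+1$. In each subcube place a rescaled copy $\varphi_i$ of a fixed smooth bump of height one. Let $\chi$ be a smooth, compactly supported, invariant function equal to one on $B$. For small $c$ and $\|y\|_\infty=1$, the function
$$F_y=cN^{-r}\chi\sum_iy_i\,\varphi_i\circ\pi$$
belongs to $\mathcal F^r$ and has uniform norm $cN^{-r}$ on $B$.

By the Borsuk–Ulam theorem, a continuous rule gives the same weights to some pair $F_y,-F_y$. One of the two has error at least $cN^{-r}\ge c'(hm)^{-r/D}$.

**Restriction to a ray.** Let $V_0$ have one unit row and all other rows zero. For every $h$, and for $0\le s\le1$,
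$$f(sV_0)=\sum_{j=1}^mw_j\sigma(a_js+b_j),$$
where these $3m$ numbers depend continuously on the weights.

Let $\varphi$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\varphi(0)=1$. For $\|y\|_\infty\le1$, the function
$$cN^{-r}\sum_{i=1}^Ny_i\,\varphi(N|V|-i)$$
lies in $\mathcal F^r$ and takes the value $cN^{-r}y_i$ at $(i/N)V_0$. The Borsuk–Ulam theorem with $N=3m+1$ gives the bound $cm^{-r}$ for continuous rules.

For unrestricted weights, we get $E_r(h,m)\ge cN^{-r}$ as soon as some pattern of strict signs at these $N$ points is not attained by any network.

**Arctan.** The derivative of $f(sV_0)$ is rational, with positive denominator and a numerator of degree at most $2m-2$. So $f(sV_0)$ is constant or has at most $2m-1$ zeros. It cannot alternate in sign at $N=2m+1$ points.

**Logistic.** Put $p_j=e^{-b_j}$ and $q_j=e^{-a_j/N}$. At $s=i/N$, the network has the sign of
$$\sum_jw_j\prod_{l\ne j}(1+p_lq_l^i).$$
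This is a polynomial of degree at most $m(N+1)$ in $3m$ variables. Warren (1968) proved that $N\ge P$ polynomials of degree at most $\Delta$ in $P$ variables realize at most $(4e\Delta N/P)^P$ strict sign patterns. Here that number is at most $(CN^2)^{3m}$. It is less than $2^N$ for $N=\lceil C'm\log(m+1)\rceil$ with $C'$ large. ∎

## E Extensions

**Vector outputs.** The gated GVP of Jing et al. (2021b) multiplies each output vector by a logistic gate $\sigma_g$, applied to an affine combination of the scalar neurons. Its output vectors are then summed.

Let $F$ be an equivariant map to $\mathbb R^3$ with components in the Hölder unit ball. The proof of Lemma 1, with equivariant averaging and Weyl's theorem, approximates $F$ within $Cn^{-r}$ by
$$\sum_i\big(T_i+|V|^{2k}p_i\big)v_i,$$
where the $T_i$ are invariant polynomials of bounded degree and $p_i\in\mathcal P_n$. Appendix B or C approximates these $\nu$ coefficients by networks $f_i$. They can share one $\mathbf W_h$, whose rows include the coordinate vectors. Finally,
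$$\tfrac4\delta\big[\sigma_g(\delta f_i)-\sigma_g(0)\big]v_i\to f_iv_i\qquad(\delta\to0).$$
Hence the rates in (a) and (b) hold with $2\nu$ output channels.

**Independent inputs.** Let $\nu\ge3$, and let $K\subset\Omega^\nu\cap B$ be compact. On $K$, the rate in (a) holds for all $h\ge D$, with a constant depending on $K$.

Only the bounded range $D\le h<\binom{\nu+1}2$ needs proof. Consider the $D$ functions $z_{ij}=\langle v_i,v_j\rangle/\|v_j\|$ with $j\le\min(i,3)$. They are uniform limits on $K$ of combinations of the $D$ lengths $\|v_j+\varepsilon v_i\|$, as $\varepsilon\to0$.

Gram–Schmidt expresses a representative of the orbit of $V$ as a smooth function of $z$ near $z(K)$. Thus $F$ is a function of $z$ with the same Hölder smoothness. After a smooth cutoff, Jackson's theorem in $\mathbb R^D$ and Lemma 2 give error $O(n^{-r})$ with $O(n^D)$ scalar neurons. ∎
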